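# FOUR CASCADED STRUCTURALLY RANDOM STAGES MATCH A GAUSSIAN PROJECTION ON NON-CONVEX PROBLEMS WHEN M = o(d)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Structurally Random Matrices (SRM) perform like fully random projections in experiments. We prove an equivalence of this kind for a cascade of four stages, each a random signed permutation followed by a real orthogonal transform with entries $O(d^{-1/2})$. Suppose that $M=o(d)$ outputs are kept. Take any subset of the unit ball with Gaussian width $O(\sqrt M)$, and minimize over it any objective that is 1-Lipschitz in the measurements. Up to $o(1)$, the optimal value has the same distribution for the cascade as for a Gaussian matrix. No convexity, separability or incoherence is assumed. In this regime, an $O(d\log d)$ transform therefore satisfies Gordon's theorem with constant one and has the Gaussian restricted isometry constants. It also has the Gaussian phase transition for every convex cone whose statistical dimension diverges and is $o(d)$.

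***Index Terms***— Structurally random matrices, Johnson-Lindenstrauss, universality, Gaussian width, compressed sensing.

## 1. INTRODUCTION

The most precise results in compressed sensing and dimensionality reduction concern the $M\times d$ matrix $G$ with independent $N(0,1/M)$ entries. For a set $T$ of unit vectors, define the Gaussian width $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. Gordon's theorem [4] says that $G$ changes the lengths in $T$ by at most about $w(T)/\sqrt M$, with constant one. This implies the Johnson-Lindenstrauss (JL) lemma [3] and locates the phase transitions of convex recovery [5]. Applying $G$, however, costs $Md$ operations.

An SRM [1, 2] replaces $G$ by a randomizer, a fast transform and a downsampler. Do et al. [1] proved that with random signs, the *local* randomizer, it embeds $N$ points in $O(\epsilon^{-2}\log^3N)$ dimensions. Their experiments showed almost no gap between an SRM and $G$. They left open the analysis of the *global* randomizer, a random permutation.

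We use both randomizers and repeat the stage four times:

$$\Phi=\sqrt{d/M}\;D\,(FR_4)(FR_3)(FR_2)(FR_1),\tag{1}$$

where

- $R_1,\dots,R_4$ are independent, uniformly random signed permutation matrices.
- $F$ is a real orthogonal $d\times d$ matrix with $|F_{ij}|\le B/\sqrt d$. The Walsh-Hadamard, cosine and Hartley transforms qualify with $B\le\sqrt2$.
- $D$ keeps any fixed set of $M$ coordinates. An independent random set is covered by conditioning.

For these three transforms, computing $\Phi x$ takes $O(d\log d)$ operations.

We compare $\Phi$ with $G$ on all problems of the form $\inf_{x\in T}\ell_x(\Phi x)$. Here $T$ is any subset of the unit ball, and $\ell_x$ is a 1-Lipschitz function that may depend on $x$ arbitrarily. Theorem 3.1 shows that the two optimal values agree in distribution up to an error of order

$$(M/d)^{c}+\frac{w(T)}{\sqrt{M\log(d/M)}}.$$

The comparison is two-sided, so it applies even when the Gaussian value is unknown. It requires $M/d$ to be small, which can always be arranged by padding the input with zeros.

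## 2. BACKGROUND

Work on fast embeddings, beginning with Ailon and Chazelle [6], has mostly sought the right order of $M$. Krahmer and Ward [7] derived JL embeddings from the restricted isometry property. Oymak, Recht and Soltanolkotabi [8] extended this to arbitrary sets, with logarithmic losses. Optimal orders for finite sets appear in [9, 10], and repeated Hadamard stages are studied for general sets in [11] and for subspaces in [12].

A second line of work seeks the exact Gaussian behavior, which Donoho and Tanner observed numerically for many ensembles [16]. Oymak and Tropp [17] proved universality laws for matrices with independent entries, when $M$ is proportional to $d$. Montanari and Saeed [18] treat non-convex empirical risk minimization, assuming independent rows and a central limit theorem on the feasible set. Non-separable algorithms with independent entries are treated in [19]. For structured matrices, there are results on separable convex penalties and separable iterations [20, 21], and on the threshold of basis pursuit [22]. We know of no earlier comparison between a fast transform and $G$ that covers arbitrary sets and losses.

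Two examples show that such a comparison is not automatic.

- *Independent entries do not suffice.* Take $T=\{e_1\}$ and $\ell(y)=\|y\|_1/\sqrt M$. A matrix with entries $\pm1/\sqrt M$ gives the value $1$, while $G$ gives about $\sqrt{2/\pi}$.
- *One stage does not suffice.* For a wide range of $K$, a random selection of $cK\log K\log(d/K)$ Hadamard rows annihilates some $K$-sparse vector [15]. A signed permutation preserves sparsity, so it cannot prevent this. With the same number of rows, $G$ is nearly isometric on all $K$-sparse vectors.

The proof has three parts.

1. The matrix $FRF$ spreads out every sparse vector. We use Maurey's sampling method and a decomposition into layers as in Haviv and Regev [13]. Mutual information replaces the union bound, as in [27]. Entropy arguments also underlie the recent restricted isometry bound in [14].
2. The two outer pairs of transforms make both $x$ and $u$ flat, so the middle randomizer makes $\langle u,\Phi x\rangle$ nearly a Gaussian process on a net. We compare processes by Lindeberg's method with smoothed maxima [28].
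3. A net is not enough, because a set of tiny diameter can have a large image. We show that this image is nearly a ball, as in Milman's form of Dvoretzky's theorem, and that its radius is the same for $\Phi$ and $G$.

## 3. THEORETICAL ANALYSIS

We write $|\cdot|$ for the Euclidean norm. The positive constants $C$ and $c$ depend only on $B$ and may change from line to line.

**Theorem 3.1.** *Let $1\le M\le d/2$, let $\Phi$ be as in (1), and let $T$ be a nonempty subset of the unit ball of $\mathbb R^d$. Let $\mathcal I$ be a nonempty set with at most $(d/M)^M$ elements. For $i\in\mathcal I$ and $x\in T$, let $\ell_{i,x}:\mathbb R^M\to\mathbb R$ be 1-Lipschitz. Define*

$$\operatorname{val}(A)=\max_{i\in\mathcal I}\ \inf_{x\in T}\ \ell_{i,x}(Ax),\qquad \eta=C\Big(\frac Md\Big)^{1/300},\qquad \Delta=\eta+\frac{C\,w(T)}{\sqrt{M\log(d/M)}}.$$

*Then for every real $t$,*

$$P\{\operatorname{val}(\Phi)\le t\}\le P\{\operatorname{val}(G)\le t+\Delta\}+\eta,\tag{2}$$

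*and the same holds with $\Phi$ and $G$ interchanged.*

The main case is $|\mathcal I|=1$. It also covers suprema, by changing the sign of the loss.

*Proof.* Besides Hoeffding's inequality, we use four standard results. Below, $s\ge1$.

- **(F1)** An $L$-Lipschitz function of a standard Gaussian vector, or a convex $L$-Lipschitz function of independent signs, is within $CLs$ of its mean except with probability $Ce^{-s^2}$ [23]. For a nonnegative function, the root mean square may replace the mean.
- **(F2)** If $\pi$ is a uniform permutation and $|a_{ij}|\le b$, then $\sum_j a_{j\pi(j)}$ is within $Cbs\sqrt d$ of its mean except with probability $2e^{-s^2}$ [23].
- **(F3)** For independent signs $r_j$, the sum $\sum_ja_jr_j$ can be coupled with an $N(0,|a|^2)$ variable at $L^2$ distance at most $C\|a\|_\infty$ [24].
- **(F4)** There are partitions $\mathcal A_n$ of $T$, with at most $2^{2^n}$ cells, such that $\sum_n2^{n/2}\operatorname{diam}A_n(x)\le Cw(T)$ for all $x\in T$. Here $A_n(x)$ is the cell containing $x$ [25].

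Let $\|V\|_{(k)}$ be the largest spectral norm of a $k\times k$ submatrix of $V$. The first proposition is an uncertainty principle whose loss depends only on $d/k$.

**Proposition 3.1.** *If $R$ is a uniform signed permutation and $1\le k\le d/2$, then*

$$\mathbb E\|FRF\|_{(k)}\le C\sqrt{k/d}\,\log^3(ed/k).$$

*Proof.* Put $\delta=k/d$ and $L=\log(e/\delta)$. Choose $k$-sparse unit vectors $v,v'$, depending on $R$, that attain the norm. With $f=\sqrt dFv$ and $f'=\sqrt dF^{\mathsf T}v'$, we must show that $\mathbb E\langle f',Rf\rangle\le Cd\sqrt\delta L^3$.

*Sampling.* Given $v$, define a distribution on the $2d$ vectors $\pm\sqrt k\,e_j$. Put mass $|v_j|/\sqrt k$ on $\operatorname{sign}(v_j)\sqrt k\,e_j$ for each $j$, and spread the remaining mass uniformly. The mean is $v$. The probabilities have Euclidean norm at most $2/\sqrt k$, so the entropy is at least $\log(k/4)$.

Let $J$ be a block of $n$ samples, independent given $v$, and let $H_n$ be its unconditional entropy. Then $\log(k/4)\le H_n/n\le\log(2d)$. Two such blocks drawn from the same $v$ have mutual information $I_n=2H_n-H_{2n}$. By telescoping,

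$$\sum_{n=1,2,4,\dots}\frac{I_n}{n}=2\sum_{n=1,2,4,\dots}\Big(\frac{H_n}{n}-\frac{H_{2n}}{2n}\Big)\le2\log(8/\delta).\tag{3}$$

Given $J$, draw $v^*$ from the conditional law of $v$, and then draw a new block $J^*$ from $v^*$. The pair $(J,J^*)$ has the law of two blocks from the same $v$. Data processing therefore gives $I(R;J^*)\le I_n$.

Let $Z$ be $\sqrt dF$ applied to the average of $J^*$. Pass from $v$ to the average of $J$, then to $v^*$, then to the average of $J^*$. Each of these three differences has, up to sign, the law of an ordinary sampling error. Hoeffding's inequality gives, for each coordinate $j$,

$$P\{|Z(j)-f(j)|>\lambda/2\}\le6\exp\big(-n\lambda^2/(72B^2k)\big).\tag{4}$$

*Layers.* Consider the levels $\lambda=\sqrt\delta,2\sqrt\delta,4\sqrt\delta,\dots$, up to the first level $\lambda_{\max}\ge B\sqrt k$. Put $s_\lambda=1+\log\max(1,\lambda)$. Let $n(\lambda)$ be the least power of two that is at least $C_0Ls_\lambda k/\lambda^2$, where $C_0$ is a large constant. These powers of two are distinct.

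Construct $Z_\lambda$ as above with $n=n(\lambda)$, independently across levels given $R$. Call $j$ *bad* at level $\lambda$ if $|Z_\lambda(j)-f(j)|>\lambda/2$. By (4), this has probability at most $\delta^2/\max(1,\lambda)^4$.

Obtain $h_\lambda$ from $Z_\lambda$ by zeroing the entries of magnitude at most $\lambda$. Then $h_{\lambda_{\max}}=0$. For $\lambda<\lambda_{\max}$, let $a_\lambda$ be $h_\lambda-h_{2\lambda}$ with its entries clipped to $[-5\lambda,5\lambda]$.

If $j$ is bad at neither $\lambda$ nor $2\lambda$, no clipping occurs at $j$, and $a_\lambda(j)=0$ unless $|f(j)|>\lambda/2$. Let $\lambda^*$ be the largest level at which $j$ is bad, or $\sqrt\delta$ if there is none. The layers above $\lambda^*$ telescope, so $|f(j)-\sum_\lambda a_\lambda(j)|\le13\lambda^*$. Put $q_\lambda=\lambda^2|\operatorname{supp}a_\lambda|/d$. Since $|f|^2=d$, these facts give

$$\mathbb E\Big|f-\sum_\lambda a_\lambda\Big|^2\le C\delta d,\qquad\sum_\lambda\mathbb Eq_\lambda\le C,\qquad\mathbb Eq_\lambda^2\le C\min(1,\lambda)^4.\tag{5}$$

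Put $m_\lambda=I_{n(\lambda)}+I_{n(2\lambda)}$. By (3),

$$\sum_\lambda\lambda^2m_\lambda/s_\lambda\le CkL^2.\tag{6}$$

Construct $a'_\mu,q'_\mu,m'_\mu$ from $f'$ in the same way, again independently given $R$. Conditional independence yields $I(R;a_\lambda,a'_\mu)\le m_\lambda+m'_\mu$. By (5), it remains to bound $\sum_{\lambda,\mu}\mathbb E\langle a'_\mu,Ra_\lambda\rangle$. By symmetry, we only consider $\mu\le\lambda$.

*Distant levels.* For fixed $\lambda$, the terms with $\mu<\sqrt\delta\lambda$ sum to at most $10\sqrt\delta\lambda\|a_\lambda\|_1\le50\sqrt\delta\,dq_\lambda$. By (5), their total expectation is at most $Cd\sqrt\delta$.

*Nearby levels.* For fixed vectors $a,a'$ and $\theta>0$,

$$\mathbb Ee^{\theta\langle a',Ra\rangle}=\mathbb E\prod_j\cosh(\theta a_ja'_{\pi(j)})\le\exp\Big(\frac{\theta^2|a|^2|a'|^2}{d}\,e^{\theta\|a\|_\infty\|a'\|_\infty}\Big).\tag{7}$$

Indeed, the variables $|a'_{\pi(j)}|$ are negatively associated [26], so the expected product is at most the product of the expectations. Then use $\cosh x-1\le x^2e^{|x|}$.

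Apply the variational formula for relative entropy to the law of $R$ given $(a_\lambda,a'_\mu)$. With (7), it gives

$$\mathbb E\langle a'_\mu,Ra_\lambda\rangle\le\frac{m_\lambda+m'_\mu}{\theta}+C\theta d\,e^{25\theta\lambda\mu}\,\mathbb E[q_\lambda q'_\mu].$$

For $\sqrt\delta\lambda\le\mu\le\lambda$, take $\theta=\sqrt\delta s_\mu/(25\mu^2)$, so that $25\theta\lambda\mu\le s_\mu$. Since $\lambda^2/s_\lambda$ is increasing, (5) bounds the right side by

$$\frac{25}{\sqrt\delta}\Big(\frac{\lambda^2m_\lambda}{s_\lambda}+\frac{\mu^2m'_\mu}{s_\mu}\Big)+Cd\sqrt\delta\,\frac{s_\mu}{\max(1,\mu)}.$$

Each level belongs to $O(L)$ such pairs, and $\sum_\mu s_\mu/\max(1,\mu)\le CL$. By (6), the total is at most $Cd\sqrt\delta L^3$. □

We now fix the parameters

$$\kappa=d/M,\qquad\Lambda=\kappa^{1/100},\qquad k=\lceil M\Lambda^{16}\rceil,\qquad\tau=\sqrt M/\Lambda.$$

We may assume that $\kappa$ exceeds a large constant, since otherwise $\eta\ge1$. Call an event *likely* if it fails with probability at most $C\Lambda^{-1/3}$. Put $A=\sqrt M\Phi$ and $\Gamma=\sqrt MG$. Then

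$$\langle u,Ax\rangle=\frac{\langle\tilde u,R_3\tilde x\rangle}{\sqrt d},\qquad\tilde u=\sqrt d\,(FR_4F)^{\mathsf T}D^{\mathsf T}u,\qquad\tilde x=\sqrt d\,FR_2FR_1x.$$

By Proposition 3.1 and Markov's inequality, both of the following are likely:

$$\|FR_4F\|_{(M)}\le\Lambda\sqrt{M/d},\qquad\|FR_2F\|_{(k)}\le\sqrt{\Lambda k/d}.\tag{8}$$

On the first event, separating the $M$ largest entries of $\tilde u$ gives, for every unit $u\in\mathbb R^M$,

$$\tilde u=u'+u'',\qquad\|u'\|_\infty\le\Lambda,\qquad|u'|\le\sqrt d,\qquad|u''|\le\Lambda\sqrt M.\tag{9}$$

The next proposition compares $A$ and $\Gamma$ on finite problems.

**Proposition 3.2.** *Consider at most $e^k$ indices $\alpha=(i,j,l)$. Each carries a vector $x_\alpha$ in the unit ball, a unit vector $u_\alpha\in\mathbb R^M$ and a real number $c_\alpha$. Put*

$$\Psi(A)=\max_i\min_j\max_l\big(\langle u_\alpha,Ax_\alpha\rangle+c_\alpha\big).$$

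*Then $P\{\Psi(A)\le t\}\le P\{\Psi(\Gamma)\le t+C\tau\}+C\Lambda^{-1/3}$ for all $t$. The same holds with $A$ and $\Gamma$ interchanged.*

*Proof.* Fix $R_2$ and $R_4$ satisfying (8). For a $k$-sparse unit vector $v$, the vector $\sqrt d(FR_2F)^{\mathsf T}v$ is the sum of a part of norm at most $\sqrt{\Lambda k}$ and a part with entries at most $\sqrt\Lambda$. Hoeffding's inequality in the signs of $R_1$ gives

$$P\{\langle v,\tilde x_\alpha\rangle>\sqrt\Lambda(\sqrt k+s)\}\le e^{-s^2/2}.$$

Take $s=C\sqrt{k\log\kappa}$. Apply a union bound over $\alpha$, over the supports, and over a $1/2$-net on each support. It is then likely that every $\tilde x_\alpha$ has norm at most $\Lambda\sqrt k$ on every set of $k$ coordinates. Hence

$$\tilde x_\alpha=x'_\alpha+x''_\alpha,\qquad\|x'_\alpha\|_\infty\le\Lambda,\qquad|x''_\alpha|\le\Lambda\sqrt k.$$

Fix such an $R_1$. Only the signs $r_j$ and the permutation $\pi$ of $R_3$ remain random. Define

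$$X_\alpha=\frac{\langle u'_\alpha,R_3x'_\alpha\rangle}{\sqrt d}=\frac1{\sqrt d}\sum_jr_j\,u'_\alpha(\pi(j))\,x'_\alpha(j).$$

We have $|\langle u''_\alpha,R_3x''_\alpha\rangle|\le\Lambda^2k$. The two mixed terms are sums of independent signs whose coefficients have norm at most $\Lambda^2\sqrt k$. So it is likely that, for all $\alpha$,

$$|\langle u_\alpha,Ax_\alpha\rangle-X_\alpha|\le C\Lambda^2k/\sqrt d\le\tau.\tag{10}$$

Given $\pi$, the covariance of $X_\alpha$ and $X_{\alpha'}$ is a permutation sum with terms at most $\Lambda^4/d$. Its mean over $\pi$ is $\langle u'_\alpha,u'_{\alpha'}\rangle\langle x'_\alpha,x'_{\alpha'}\rangle/d^2$. Apply (F2) with $s=2\sqrt k$. It is likely that, for all pairs,

$$\big|\operatorname{Cov}(X_\alpha,X_{\alpha'}\mid\pi)-\langle u_\alpha,u_{\alpha'}\rangle\langle x_\alpha,x_{\alpha'}\rangle\big|\le C\Lambda^4\sqrt{k/d}.\tag{11}$$

The subtracted term is the covariance of the process $Y_\alpha=\langle u_\alpha,\Gamma x_\alpha\rangle$. Fix such a $\pi$.

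Replace each maximum and minimum in $\Psi$ by $\pm\beta^{-1}\log\sum\exp(\pm\beta\,\cdot)$, with $\beta=k/\tau$. This changes the value by at most $3\tau$. Compose the result with a smooth step function of width $\tau$, and call the composition $\varphi$. For one smoothed maximum, the absolute values of the partial derivatives of order $m\le3$ sum to $O(\beta^{m-1})$. The chain rule gives

$$\sum|\partial^2\varphi|\le Ck/\tau^2,\qquad\sum|\partial^3\varphi|\le Ck^2/\tau^3.$$

Replace the signs $r_j$ by Gaussians one at a time. By Taylor's theorem, $\mathbb E\varphi(X)$ changes by at most

$$Cd\,(\Lambda^2/\sqrt d)^3\,k^2/\tau^3\le C\Lambda^{-9}.$$

Then interpolate between the resulting Gaussian vector and $Y$. By Gaussian integration by parts and (11), the further change is at most $C\Lambda^4\sqrt{k/d}\cdot k/\tau^2\le C\Lambda^{-20}$. Together with (10), this proves both inequalities. □

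To handle fine scales, we need a precise description of $A^{\mathsf T}u$.

**Proposition 3.3.** *Let $\mathcal U$ be a set of at most $(3\kappa)^M$ unit vectors in $\mathbb R^M$. On an enlarged probability space, for each $u\in\mathcal U$ we can write*

$$A^{\mathsf T}u=g_u+b_u+e_u.$$

*Here $g_u$ is a standard Gaussian vector, $\|b_u\|_\infty\le6/\Lambda$, and the law of $b_u$ is invariant under sign changes of its coordinates. It is likely that $|e_u|\le\Lambda^7\sqrt M$ for all $u\in\mathcal U$.*

*Proof.* Write $A^{\mathsf T}u=R_1^{\mathsf T}z$, where $z=F^{\mathsf T}R_2^{\mathsf T}y$ and $y=F^{\mathsf T}R_3^{\mathsf T}\tilde u$. Work on the event (9). We apply (F1) and (F2) with $s=\Lambda\sqrt M$. This permits union bounds over $\mathcal U$, the $d$ coordinates and the grid used below.

Let $\psi_t(z)$ be the distance from $z$ to the cube $[-t,t]^d$. It is convex and 1-Lipschitz, and $\psi_t(z)^2=\sum_j(|z_j|-t)_+^2$. Let $\bar\psi_t$ be its root mean square at a standard Gaussian vector.

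*The vector $y$ is flat.* The coordinates of $F^{\mathsf T}R_3^{\mathsf T}u'$ are subgaussian with parameter $B$. The mean of $\psi_\Lambda^2$ at this vector is therefore at most $Cde^{-c\Lambda^2}\le M$. By (F1) in the signs of $R_3$, and by (9), the vector $y$ is within $C\Lambda^2\sqrt M$ of a vector $y'$ with $\|y'\|_\infty\le\Lambda$.

*The vector $z$ has Gaussian tails.* Put $z'=F^{\mathsf T}R_2^{\mathsf T}y'$. Given the permutation $\pi$ of $R_2$, the variance of $z'_j$ is $\sum_iF_{ij}^2\,y'(\pi(i))^2$. By (F2) and $|y|=\sqrt d$, all these variances equal $1+O(\Lambda^3\sqrt{M/d})$.

By (F3), each $z'_j$ can then be coupled with a standard normal variable at $L^2$ distance $C\Lambda^3\sqrt{M/d}$. The mean of $\psi_t^2$ depends only on the marginals. Hence the root mean square of $\psi_t(z')$ is within $C\Lambda^3\sqrt M$ of $\bar\psi_t$. With $h=1/\Lambda$, (F1) now gives

$$|\psi_t(z)-\bar\psi_t|\le E:=C\Lambda^3\sqrt M\qquad\text{for all }t\in h\mathbb Z\cap[0,2\Lambda].\tag{12}$$

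Let $g$ be a standard Gaussian vector, independent of everything else. It is likely that (12) holds for $g$ as well.

*Matching the entries.* Let $n_t(z)=\#\{j:|z_j|>t\}$ and $\nu_t=\mathbb En_t(g)$. The hazard rate of $|g_1|$ is increasing and lies between $\sqrt{2/\pi}$ and $t+1$. Therefore, for $t\le2\Lambda$,

$$\bar\psi_t^2\le\nu_t,\qquad c\nu_t\le\nu_{t+h}\le(1-h/2)\nu_t.$$

The second difference $Q_t=(\psi_t^2-2\psi_{t+h}^2+\psi_{t+2h}^2)/(2h^2)$ satisfies $n_{t+2h}\le Q_t\le n_t$. The same expression formed from $\bar\psi$ lies between $\nu_{t+2h}$ and $\nu_t$. By (12), at $z$ or at $g$ the two expressions differ by at most

$$C(E\sqrt{\nu_t}+E^2)/h^2\le h\nu_{t+2h}/8+m,\qquad m=\lceil CE^2/h^5\rceil.$$

Thus, at grid points $t\le\Lambda$,

$$n_{t+5h}(z)\le(1+h/8)\nu_{t+3h}+m\le(1-h/8)\nu_{t+2h}+m\le n_t(g)+2m.\tag{13}$$

Let $z^*$ and $g^*$ list the magnitudes of the entries in decreasing order, capped at $\Lambda$. By (12), capping moves each vector by at most $2E$. Put $g^*_i=\Lambda$ for $i\le0$. Then (13) gives $z^*_i\le g^*_{i-2m}+6h$, so

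$$(z^*_i-g^*_i-6h)_+\le g^*_{i-2m}-g^*_i.$$

The terms on the right are at most $\Lambda$ and sum to at most $2m\Lambda$. Their Euclidean norm is therefore at most $\Lambda\sqrt{2m}\le C\Lambda^{13/2}\sqrt M$. The same holds with $z$ and $g$ interchanged.

It follows that $z=Pg+b+e$, where $P$ is a signed permutation, $\|b\|_\infty\le6h$ and $|e|\le\Lambda^7\sqrt M$. If any of the preceding estimates fails, take $P=I$ and $b=0$. Finally, $R_1$ is uniform and independent of $(z,g,P,b)$. So $g_u=R_1^{\mathsf T}Pg$ is standard Gaussian, and $b_u=R_1^{\mathsf T}b$ is sign invariant. □

We can now prove (2). Rescale the losses and $t$ by $\sqrt M$, so that the matrices are $A$ and $\Gamma$. Let $W$ denote either one. It is likely that $\|W\|\le3\sqrt d$.

*Dissection.* There are at least $c\log\kappa$ integers $n$ with $M\Lambda^{14}\le2^n\le M\Lambda^{15}$. By (F4), each $x\in T$ lies in a cell of one of these levels $n$ whose diameter is at most

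$$\rho\,2^{-n/2},\qquad\text{where }\rho=Cw(T)/\log\kappa.$$

Keep only such cells. Let $\mathcal Y$ be a $\tau$-net of the ball of radius $3\sqrt d$ in $\mathbb R^M$, and let $\mathcal U$ be a $1/\kappa$-net of the unit sphere. Both can be chosen with at most $(3\kappa)^M$ points.

For $i\in\mathcal I$, $y\in\mathcal Y$ and a cell $Q$, put $S=\{x\in Q:\ell_{i,x}(y)<t+\tau\}$. If $S$ is nonempty, call $(S,y)$ a *piece* of $i$ and choose a point $x_S\in S$. Define

$$\operatorname{dist}(W)=\max_i\ \min_{\text{pieces }(S,y)\text{ of }i}\ \inf_{x\in S}|Wx-y|.$$

The Lipschitz property gives two facts:

$$\operatorname{val}(W)\le t+\tau+\operatorname{dist}(W),\tag{14}$$

$$\operatorname{val}(W)<t\ \text{ and }\ \|W\|\le3\sqrt d\quad\Longrightarrow\quad\operatorname{dist}(W)\le\tau.\tag{15}$$

If some $i$ has no piece, (15) already gives $P\{\operatorname{val}(W)<t\}\le\eta$. Assume from now on that every $i$ has a piece.

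*The image of a piece is nearly a ball.* For each multiple $r$ of $\rho$ in $[0,w(S)]$, choose a subset $S'\subseteq S$ that contains $x_S$ and has $|w(S')-r|\le\rho$. This is possible because adding one point raises the width by at most $\operatorname{diam}S\le\rho$. Include $S$ itself among these subsets. Over all pieces of level $n$, there are at most $e^{2^n}$ pairs $(S',u)$ with $u\in\mathcal U$.

The function $\sigma(z)=\sup_{x\in S'}\langle z,x-x_S\rangle$ is nonnegative, sublinear and $\rho2^{-n/2}$-Lipschitz. Its Gaussian mean is $w(S')$. Proposition 3.3 and the bound $\Lambda^7\sqrt M\le2^{n/2}$ give

$$|\sigma(A^{\mathsf T}u)-\sigma(g_u)|\le\sigma(b_u)+\sigma(-b_u)+\rho.$$

Condition on the magnitudes of the entries of $b_u$. The contraction principle bounds the mean of $\sigma(\pm b_u)$ by $Cw(S')/\Lambda\le C\rho$. Now apply (F1) with $s=2\cdot2^{n/2}$, followed by a union bound. It is likely that

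$$\Big|\sup_{x\in S'}\langle u,W(x-x_S)\rangle-w(S')\Big|\le C\rho\qquad\text{for all }S'\text{ and all }u\in\mathcal U.\tag{16}$$

For $W=\Gamma$, this follows from (F1) directly.

Put $r'=w(S')$. By (16), every point of $W(S'-x_S)$ has norm at most $r'+C\rho$. For each $u\in\mathcal U$, one of these points, say $p$, has $\langle p,u\rangle\ge r'-C\rho$. Hence

$$|p-r'u|^2\le C\rho(r'+\rho)\le Cw(T)^2/\log\kappa.$$

The points $r'u$ form a $C\rho$-net of the ball of radius $w(S)$. Therefore $W(S)$ is within Hausdorff distance $Cw(T)/\sqrt{\log\kappa}$ of the ball with center $Wx_S$ and radius $w(S)$.

*Conclusion.* Put $\xi=\tau+w(T)/\sqrt{\log\kappa}$ and

$$\Psi(W)=\max_i\ \min_{(S,y)}\ \max_{u\in\mathcal U}\big(\langle u,Wx_S-y\rangle-w(S)\big).$$

Using $\mathcal U$ in place of the whole sphere costs at most $6\sqrt d/\kappa\le\tau$. So for both matrices, it is likely that

$$|\operatorname{dist}(W)-\max(\Psi(W),0)|\le C\xi.\tag{17}$$

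The function $\Psi$ has at most $e^k$ indices, so Proposition 3.2 applies. Use (15), (17), Proposition 3.2, (17) and (14), in this order:

$$\begin{aligned}P\{\operatorname{val}(A)<t\}&\le P\{\Psi(A)\le C\xi\}+C\Lambda^{-1/3}\\&\le P\{\Psi(\Gamma)\le C\xi\}+C\Lambda^{-1/3}\\&\le P\{\operatorname{val}(\Gamma)\le t+C\xi\}+C\Lambda^{-1/3}.\end{aligned}$$

The same chain holds with $A$ and $\Gamma$ interchanged. Taking a limit from above in $t$ and dividing by $\sqrt M$ gives (2). □

## 4. APPLICATIONS

We report no simulations. Instead we derive three consequences for the matrix (1). In the asymptotic statements, $d\to\infty$ and $B$ is fixed.

**Corollary 4.1 (embeddings).**

*(a) Let $M\le d/2$, let $T$ be a set of unit vectors, and let $s>0$. With probability at least $1-2e^{-s^2/2}-2\eta$,*

$$\sup_{x\in T}\big||\Phi x|-1\big|\le\Big(1+\frac{C}{\sqrt{\log(d/M)}}\Big)\frac{w(T)}{\sqrt M}+\frac{s+1}{\sqrt M}+\eta.$$

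*(b) Fix $\epsilon\in(0,1)$ and $\zeta>0$. Suppose that $N\to\infty$, $M=o(d)$ and*

$$M\ge\frac{(4+\zeta)\log N}{\epsilon-\log(1+\epsilon)}.$$

*For any given $N$ points, with probability tending to one, $\Phi$ preserves all squared distances within a factor $1\pm\epsilon$.*

*Proof.* For (a), Gordon's theorem [4] and Gaussian concentration give $||Gx|-1|\le(w(T)+s+1)/\sqrt M$ on $T$. Each side fails with probability at most $e^{-s^2/2}$. Apply Theorem 3.1 with $\ell(y)=|y|$ and with $\ell(y)=-|y|$.

For (b), choose $\epsilon'<\epsilon$ sufficiently close to $\epsilon$. By the chi-square Chernoff bound, $G$ fails at accuracy $\epsilon'$ with probability at most $N^2\exp(-M(\epsilon'-\log(1+\epsilon'))/2)=o(1)$. The normalized differences have width $O(\sqrt{\log N})$, so $\Delta\to0$. □

Part (b) is the classical Gaussian bound, including its leading constant.

**Corollary 4.2 (restricted isometry constants).** *Suppose that $M\to\infty$, $M=o(d)$ and $K\log(ed/K)=O(M)$. Let $T$ be the set of unit vectors that are $K$-sparse in a given orthonormal basis. Then, in probability,*

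$$\min_T|\Phi x|-\mathbb E\min_T|Gx|\to0,\qquad\max_T|\Phi x|-\mathbb E\max_T|Gx|\to0.$$

*Proof.* Here $w(T)^2\le CK\log(ed/K)$, so $\Delta\to0$. Both Gaussian extrema have variance at most $1/M$. Apply Theorem 3.1 in both directions. □

The statistical dimension $\operatorname{sd}(\mathcal C)$ of a closed convex cone $\mathcal C$ is the mean squared norm of the projection of a standard Gaussian vector onto $\mathcal C$ [5].

**Corollary 4.3 (phase transition).** *Fix $\epsilon\in(0,1)$. Suppose that $\operatorname{sd}(\mathcal C)\to\infty$ and $\operatorname{sd}(\mathcal C)=o(d)$. With probability tending to one:*

- *if $M\ge(1+\epsilon)\operatorname{sd}(\mathcal C)$, then $\mathcal C\cap\ker\Phi=\{0\}$;*
- *if $M\le(1-\epsilon)\operatorname{sd}(\mathcal C)$, then $\mathcal C\cap\ker\Phi\ne\{0\}$.*

*Proof.* Adding rows shrinks the kernel, so we may take $M=(1\pm\epsilon)\operatorname{sd}(\mathcal C)+O(1)$. Let $\mathcal C_1$ be the intersection of $\mathcal C$ with the unit ball. Its width lies between $\sqrt{\operatorname{sd}(\mathcal C)}-1$ and $\sqrt{\operatorname{sd}(\mathcal C)}$. The first claim now follows from Corollary 4.1(a).

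For the second claim, choose a unit vector $a\in\mathcal C$. As $\theta\downarrow0$, the two sets $\{x\in\mathcal C_1:\pm\langle a,x\rangle\ge\theta\}$ exhaust a dense subset of $\mathcal C_1$. The width of their union exceeds the larger of their widths by at most 2, since each supremum has variance at most 1. So for small $\theta$, one of them is a compact convex set $\mathcal K\subset\mathcal C\setminus\{0\}$ with $w(\mathcal K)\ge\sqrt{\operatorname{sd}(\mathcal C)}-4$.

Gordon's inequality [4] gives

$$\mathbb E\min_{|u|=1}\max_{x\in\mathcal K}\langle u,Gx\rangle\ge w(\mathcal K)/\sqrt M-1.$$

Hence, with probability tending to one, $G\mathcal K$ contains the centered ball of radius $r=\epsilon/4$. Let $\mathcal I$ be an $r/4$-net of this ball with at most $9^M$ points, and put $\ell_{i,x}(y)=|y-i|$. By Theorem 3.1, with probability tending to one, every point of the ball is within $r/2$ of $\Phi\mathcal K$. The support function of the compact convex set $\Phi\mathcal K$ is then positive in every direction. Therefore $0\in\Phi\mathcal K$. □

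For $\ell_1$ minimization at a fixed $K$-sparse signal with $K=o(d)$, the Gaussian threshold is $(2+o(1))K\log(d/K)$ [5, 29]. By Corollary 4.3, this is also the threshold for exact recovery with $\Phi$, in every orthonormal basis.

Finally, suppose that the signals have length $n$ and that $M\le n$ is comparable to $n$. Pad them with zeros to length about $\kappa n$. Since $w(T)\le\sqrt n$, both $\Delta$ and $\eta$ fall below any prescribed tolerance once $\kappa$ is a large constant. The cost remains $O(n\log n)$, with a constant that depends on the tolerance and on $n/M$.

## 5. CONCLUSIONS

When $M/d$ is small, four structurally random stages can replace a Gaussian projection in any optimization problem with a 1-Lipschitz loss over a subset of the unit ball of width $O(\sqrt M)$. The global randomizer is used in every part of the proof.

The result has limits. It does not resolve distortions or failure probabilities below $(M/d)^{c}$, and we have not optimized the exponent. The permutations take $O(d\log d)$ random bits, compared with $O(d)$ for the local randomizer. One stage cannot suffice, and we do not know whether two or three stages do.

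## 6. REFERENCES

[1] T. T. Do, L. Gan, Y. Chen, N. Nguyen, and T. D. Tran, "Fast and efficient dimensionality reduction using structurally random matrices," *Proc. ICASSP*, 2009.

[2] T. T. Do, L. Gan, N. H. Nguyen, and T. D. Tran, "Fast and efficient compressive sensing using structurally random matrices," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[3] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.

[4] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985; "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Lecture Notes in Math.*, vol. 1317, 1988.

[5] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

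[6] N. Ailon and B. Chazelle, "The fast Johnson-Lindenstrauss transform and approximate nearest neighbors," *SIAM J. Comput.*, vol. 39, 2009.

[7] F. Krahmer and R. Ward, "New and improved Johnson-Lindenstrauss embeddings via the restricted isometry property," *SIAM J. Math. Anal.*, vol. 43, 2011.

[8] S. Oymak, B. Recht, and M. Soltanolkotabi, "Isometric sketching of any set via the restricted isometry property," arXiv:1506.03521.

[9] V. Jain, N. S. Pillai, A. Sah, M. Sawhney, and A. Smith, "Fast and memory-optimal dimension reduction using Kac's walk," *Ann. Appl. Probab.*, vol. 32, 2022.

[10] R. Chiclana, "Randomly permuted orthogonal products and fast dimension reduction," arXiv:2608.18557.

[11] M. Sun and Z. Xu, "Hadamard transforms for dimension reduction," arXiv:2610.25762.

[12] Y. Yang, "Subspace embeddings with the rerandomized SRHT," arXiv:2609.13946.

[13] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," *Geometric Aspects of Functional Analysis*, Springer, 2017.

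[14] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568.

[15] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Hadamard matrices," arXiv:1903.12135.

[16] D. Donoho and J. Tanner, "Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing," *Phil. Trans. R. Soc. A*, vol. 367, 2009.

[17] S. Oymak and J. A. Tropp, "Universality laws for randomized dimension reduction, with applications," *Inf. Inference*, vol. 7, 2018.

[18] A. Montanari and B. Saeed, "Universality of empirical risk minimization," *Proc. COLT*, 2022.

[19] M. Lovig, T. Wang, and Z. Fan, "On universality of non-separable approximate message passing algorithms," arXiv:2506.23010.

[20] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality of regularized linear regression with nearly deterministic sensing matrices," arXiv:2208.02753.

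[21] T. Wang, X. Zhong, and Z. Fan, "Universality of approximate message passing algorithms and tensor networks," arXiv:2206.13037.

[22] "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[23] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

[24] S. G. Bobkov, "Berry-Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances," *Probab. Theory Related Fields*, vol. 170, 2018.

[25] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, 2014.

[26] K. Joag-Dev and F. Proschan, "Negative association of random variables, with applications," *Ann. Statist.*, vol. 11, 1983.

[27] A. R. Asadi, E. Abbe, and S. Verdú, "Chaining mutual information and tightening generalization bounds," *Proc. NeurIPS*, 2018.

[28] S. Chatterjee, "A simple invariance theorem," arXiv:math/0508213.

[29] D. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.
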